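# ERROR GROWTH AND LIMIT LAW OF THE EXTRAPOLATED HYPERSLAB-BASED APSM ON LONG WINDOWS OF WHITE GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether reusing more data improves the hyperslab-based adaptive projected subgradient method (APSM) when its step-size is a fixed fraction $\lambda\in(0,1)$ of the extrapolation parameter. We consider white Gaussian input, independent or from a tapped delay line, white Gaussian noise, a fixed filter length, and weights proportional to the regressor energies. For every hyperslab width, the time-averaged mean-square error is at least $q^{1/2-o(1)}$ times the noise variance as the window length $q$ grows. For zero width, the time-averaged law of the normalized weight-error norm tends to the half-Cauchy law, whatever the value of $\lambda$. For positive widths, with the estimate confined to a ball of radius $q^K$, $K\ge2$, it tends to a law with a tail of the same order.

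***Index Terms*—** Adaptive filters, data reuse, extrapolation, mean-square performance, expanding maps

## 1. INTRODUCTION

The hyperslab-based APSM (H-APSM) [1, 2] averages the projections of the current estimate onto the $q$ latest hyperslabs. Its step-size may be enlarged by a data-dependent extrapolation parameter $\mathcal M_i\ge1$, a device that goes back to parallel projection methods [3, 4]. Wee, Yamagishi, and Yamada [5], building on the single-hyperslab analysis in [6], approximated the steady-state mean-square error (MSE) in Gaussian noise and reported that it falls as $q$ grows. They introduce $\mathcal M_i$, but their analysis holds the step-size constant. The convergence results in [1, 7] concern hyperslabs with a common point or bounded noise. It is therefore natural to ask whether the benefit of data reuse survives extrapolation in Gaussian noise.

We show that it is reversed for long windows of white Gaussian data, with energy-proportional weights and step-size $\lambda\mathcal M_i$, $0<\lambda<1$. The time-averaged MSE grows at least like $q^{1/2-o(1)}$, for every width and however small $\lambda$ is (Theorem 1). We also identify the limiting error distribution, without constraints for zero width and within a large ball otherwise (Theorem 2). Both results cover tapped delay lines and use no independence approximation.

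The extrapolated step is a Polyak step [8] that wrongly takes the minimum loss to be zero. The closest work we know is that of Orabona and D'Orazio [9]. They prove that such a step destabilizes the minimizer, can cycle, and almost never converges to the minimizer of a scalar quadratic. It is also classical that Newton's method for $x^2+1$ is chaotic (see [10]) and that maps of this type preserve Cauchy laws [11]. These facts describe our infinite-window map at zero width, but they do not determine the steady state for finite $q$. The usual stochastic stability theory of expanding maps [12] does not apply directly either, because successive windows share $q-1$ samples and the update is singular at a point that the iterates approach. We overcome this by following the effect of one noise sample, in the spirit of parameter exclusion [13]. We also prove that the infinite-window map is expanding for every width.

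## 2. PRELIMINARIES

### 2.1. Notation

Positive constants $c,C$ may change from line to line. They do not depend on $q$, on time, or on the initial estimate, and $q$ is always large. We write $a\asymp a'$ if $ca'\le a\le Ca'$. A probability is *negligible* if it decays faster than every power of $q$. For events $A_i$, put

$$\overline{\mathbb P}(A_i):=\limsup_{T\to\infty}\frac1T\sum_{i<T}\mathbb P(A_i).$$

### 2.2. Data Model

We observe $d(i)=\mathbf u_i^{\mathsf T}\mathbf h^\circ+v(i)$, with $\mathbf h^\circ\in\mathbb R^M$ and $M$ fixed. The noise is iid $\mathcal N(0,\sigma_v^2)$, $\sigma_v>0$, and independent of the input. The regressors are stationary, each has law $\mathcal N(\mathbf 0,\sigma_u^2\mathbf I)$, and for a fixed $D$ the families $\{\mathbf u_j\}_{j\le i}$ and $\{\mathbf u_j\}_{j>i+D}$ are independent. Independent regressors have $D=0$. A tapped delay line fed with white Gaussian input has $D=M-1$. The data up to time $i$ generate the $\sigma$-field $\mathcal F_i$.

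### 2.3. The Algorithm

Fix $\rho\ge0$, and let $P_j$ be the projection onto $\{\mathbf h:|d(j)-\mathbf u_j^{\mathsf T}\mathbf h|\le\rho\}$. The window $\mathcal J_i=\{i-q+1,\dots,i\}$ is full from the start. Its weights $\omega_j\propto\|\mathbf u_j\|^2$ sum to one, a common choice in averaged Kaczmarz methods [14]. With $\boldsymbol\Delta_j=P_j(\mathbf h_{i-1})-\mathbf h_{i-1}$, the recursion is

$$\mathbf h_i=P_{\mathcal K}\Big(\mathbf h_{i-1}+\lambda\mathcal M_i\sum_{j\in\mathcal J_i}\omega_j\boldsymbol\Delta_j\Big),\qquad \mathcal M_i=\frac{\sum_j\omega_j\|\boldsymbol\Delta_j\|^2}{\|\sum_j\omega_j\boldsymbol\Delta_j\|^2},\tag{1}$$

where $0<\lambda<1$ and $\mathbf h_{-1}\in\mathcal K$ is deterministic. If the denominator vanishes, we set $\mathbf h_i=\mathbf h_{i-1}$ and call the step a *stall*. The set $\mathcal K$ is either $\mathbb R^M$ or the ball of radius $q^K$ about the origin, with $K\ge2$ fixed. This is the general APSM [5, eqs. (2), (3)] with constant relaxation parameter $2\lambda\in(0,2)$.

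Let $\mathbf x_i=(\sigma_u/\sigma_v)(\mathbf h^\circ-\mathbf h_i)$ and $e(i)=d(i)-\mathbf u_i^{\mathsf T}\mathbf h_{i-1}$. In the proofs we rescale so that $\sigma_u=\sigma_v=1$. With $\psi(e)=\operatorname{sgn}(e)(|e|-\rho)_+$, define

$$F_i(\mathbf x)=\frac1q\sum_{j\in\mathcal J_i}\psi^2(\mathbf u_j^{\mathsf T}\mathbf x+v(j)),\qquad \mathbf g_i=\tfrac12\nabla F_i,$$

$$\mathbf H_i(\mathbf x)=\frac1q\sum_{j\in\mathcal J_i}\psi'(\mathbf u_j^{\mathsf T}\mathbf x+v(j))\,\mathbf u_j\mathbf u_j^{\mathsf T}.$$

Before the projection $P_{\mathcal K}$, recursion (1) reads

$$\mathbf x_i=\mathbf x_{i-1}-\lambda\frac{F_i\,\mathbf g_i}{\|\mathbf g_i\|^2}(\mathbf x_{i-1}).\tag{2}$$

## 3. PERFORMANCE ANALYSIS

### 3.1. The Infinite-Window Map

We first study (2) with $F_i,\mathbf g_i,\mathbf H_i$ replaced by their means $F,\mathbf g,\mathbf H$. Write $\mathbf x=r\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$, and put $\tau^2=1+r^2$ and $z=\rho/\tau$. Let $m_k(z)$ be the $k$th moment of the density on $(0,\infty)$ proportional to $e^{-zt-t^2/2}$. Gaussian integration by parts gives $\mathbf g=g(r)\boldsymbol\theta$ with $g(r)=r\,\mathbb P(|\tau v|>\rho)$. The mean map is therefore $\mathbf T(r\boldsymbol\theta)=N(r)\boldsymbol\theta$, where

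$$N(r)=r-\lambda F(r)/g(r)=r-\lambda A/r,\qquad A=\tau^2m_2(z).\tag{3}$$

Extend $N$ oddly, with $N(0)=N(\infty)=\infty$. We show that $f(\phi):=\arctan|N(\tan\phi)|$ is expanding on $[0,\pi/2]$.

The moments decrease in $z$, and

$$m_2=1-zm_1,\qquad zm_2+m_3=2m_1,\qquad m_1'=-V,\qquad V:=m_2-m_1^2.$$

In particular, $m_2(1+z^2/2)\le1$. The ratio $\gamma=m_1^2/m_2\le1$ satisfies

$$m_1\gamma'/\gamma=2\gamma-1-(1-\gamma)m_2.$$

If the right side were positive somewhere, it would keep increasing and $\gamma$ would be unbounded. Hence $2\gamma-1\le(1-\gamma)m_2$ and $\gamma\le\gamma(0)=2/\pi<0.64$. It follows that

$$Q:=2\gamma-1-4\gamma(1-\gamma)m_2+\gamma m_2^2\le0.\tag{4}$$

Indeed, this is immediate for $\gamma\le1/2$. For $\gamma>1/2$ and $m_2\le1/2$, we have $Q\le m_2(1-4.5\gamma+4\gamma^2)<0$. For $\gamma>1/2$ and $1/2\le m_2\le1$, monotonicity in $\gamma$ gives $Q\le0.28-0.9216m_2+0.64m_2^2<0$.

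Let $B(s)=s^2/(s+\rho^2/2)$. This function is convex, $0\le B'\le1$, and $A\le B(\tau^2)$. Since $zm_1=1-m_2$, inequality (4) is equivalent to $m_1^4(2+z^2)\le V(1+2m_1^2)$. This gives $B(\rho^2m_1^2)\le z^2VB(\tau^2)$. Now set

$$N_0=\tau-\lambda A/\tau=(1-\lambda)\tau+\lambda\rho m_1,\qquad N_0':=dN_0/d\tau=1-\lambda+\lambda z^2V.$$

Convexity of $\tau\mapsto B(\tau^2)$ yields $B(N_0^2)\le N_0'B(\tau^2)$. With $\Delta=\lambda A(r^{-2}-\tau^{-2})>0$, direct calculation gives $N'=N_0'+\Delta$ and $1+N^2=N_0^2+\lambda A\Delta$. Therefore

$$B(1+N^2)\le(N_0'+\lambda\Delta)B(\tau^2)<N'B(\tau^2).$$

Thus $f$ expands the metric $dr/B(\tau^2)=(1+\tfrac12\rho^2\cos^2\phi)\,d\phi$. The expansion factor is at least $1/\lambda$ in the limit $r\to0$, and it tends to $1/(1-\lambda)$ as $r\to\infty$. By compactness it is everywhere at least some $\kappa>1$.

By (3), $rN$ is smooth in $r$ and negative at $0$, while $N/r$ is smooth in $1/r$ and equals $1-\lambda$ at infinity. So $\phi\mapsto\arctan N(\tan\phi)$ is a diffeomorphism of $[0,\pi/2]$ onto $[-\pi/2,\pi/2]$. Moreover,

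$$N'\asymp1+r^{-2},\qquad 1+N^2\asymp(r+1/r)^2,\qquad r|N''|\le CN',\tag{5}$$

and $rN'/|N|=1+O(\min\{r,1/r\})$ near $0$ and $\infty$.

The map $f$ has two full smooth branches, labelled by the sign of $N$ and meeting at the zero $r_*$ of $N$. For a word $w$ of $k$ signs, let $I_w$ be the interval of points with that itinerary. The standard theorems for full-branch expanding maps, [15, Ch. V] for (i) and (ii) and [16] for (iii), now give the following.

**Lemma 1** *For every $\rho\ge0$ and $0<\lambda<1$:*

*(i) $|(f^k)'|\asymp1/|I_w|$ on $I_w$, and $|I_w|\le C\kappa^{-k}$.*

*(ii) $f$ has a unique absolutely continuous invariant probability $\nu$. Its density is continuous and positive.*

*(iii) For Lipschitz $\Psi$ and $\epsilon>0$, the set where $|k^{-1}\sum_{j<k}\Psi\circ f^j-\nu(\Psi)|>\epsilon$ has $\nu$-measure at most $Ce^{-ck}$.*

### 3.2. Finite Windows

Fix $\eta\in(0,1/100]$, and put

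$$\ell=\lceil\log q\rceil,\quad n=\ell^4,\quad \delta=\ell^4q^{-1/2},\quad b=q^{-1/2+\eta},\quad b_*=q^{-1/2-2\eta},\quad\Gamma=q^{3\eta}.$$

Call sample $j$ *bounded* if $\|\mathbf u_j\|+|v(j)|\le\ell$. Call time $i$ *regular* if all samples in $\mathcal J_i$ are bounded and

$$|F_i(\mathbf 0)-F(\mathbf 0)|,\quad\|\mathbf g_i(\mathbf 0)\|,\quad\sup_{\mathbf x}\|\mathbf H_i(\mathbf x)-\mathbf H(\mathbf x)\|\ \le\ \delta .$$

Irregularity has negligible probability. To see this, split the window into $D+1$ iid subsequences. Write each entry of $\mathbf H_i(\mathbf x)$ as an integral over $0\le s\le\ell^2$ of empirical frequencies of the sets $\{\pm u_au_{a'}>s,\ |\mathbf u^{\mathsf T}\mathbf x+v|>\rho\}$. These sets have finite VC dimension. By the VC inequality [17], the frequencies are uniformly accurate to $\ell q^{-1/2}$, except with probability $q^Ce^{-c\ell^2}$. The other two quantities are handled in the same way. Each event below involves $O(n)$ consecutive times, so we may take these times to be regular at negligible cost.

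The matrix $\mathbf H$ is Lipschitz in $\mathbf x$, and $\mathbb P(|v|>\rho)\mathbf I\preceq\mathbf H\preceq\mathbf I$. At a regular time, $F_i$ therefore has a unique minimizer $\mathbf x_i^*=O(\delta)$.

Suppose that time $0$ is regular and samples $1,\dots,n$ are bounded. Put $\mathbf y=\mathbf x-\mathbf x_0^*=r\boldsymbol\theta$. Integrating along rays, and noting that windows $0$ and $k\le n$ differ in at most $2n$ samples, we obtain

$$F_k(\mathbf x)=F(\mathbf y)(1+O(\delta)),\quad \mathbf g_k(\mathbf x)=\mathbf g(\mathbf y)+O(\delta_rr),\quad \mathbf H_k(\mathbf x)=\mathbf H(\mathbf y)+O(\delta),\tag{6}$$

where $\delta_r=\delta(1+\delta/r)$. For $r\ge b_*$ we have $\delta_r\le q^{-1/2+3\eta}$, and step (2) gives

$$\mathbf y^+=N(r)\boldsymbol\theta+O(\delta_rR),\qquad R:=r+1/r.\tag{7}$$

For $k=0$, these estimates hold with $\delta_r=\delta$ for all $r>0$. Hence, at any regular time $i$, with either choice of $\mathcal K$ and a large constant $R_0$,

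$$\arctan\|\mathbf x_i\|=f(\arctan\|\mathbf x_{i-1}\|)+O(\delta)\quad\text{unless the step stalls},\tag{8}$$

$$\mathbf x_i=(1-\lambda)\mathbf x_{i-1}+O(1+\delta\|\mathbf x_{i-1}\|),\quad\|\mathbf x_i\|\le(1-\tfrac\lambda2)\|\mathbf x_{i-1}\|\quad\text{if }\|\mathbf x_{i-1}\|\ge R_0/2.\tag{9}$$

A stall at a regular time requires $\mathbf x_{i-1}=\mathbf x_i^*$. Given $\mathcal F_{i-1}$ and $\mathbf u_i$, a stall prescribes the value of $\psi(\mathbf u_i^{\mathsf T}\mathbf x_{i-1}+v(i))$. Its conditional probability is thus at most $p_\rho:=\mathbb P(|v|\le\rho)<1$.

Call time $i$ *close* if $\|\mathbf x_i\|\le4b$, and *ready* if $|N^D(\|\mathbf x_i\|)|\le R_0$, where $N^D$ is the $D$th iterate. In the absence of close times, (8) and (9) keep a norm that is at most $q$ below $q$. They also bring it below $R_0/2$ at some time in $[i+D,i+C\ell]$, and the time $D$ steps earlier is then ready. Thus

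$$\|\mathbf x_i\|\le q\ \Longrightarrow\ \text{some time in }[i,i+C\ell]\text{ is close or ready}.\tag{10}$$

### 3.3. Propagation of One Noise Sample

Keep the assumptions of (6). Fix all data except $t=v(D+1)$, which ranges over an interval $J$. Write $\mathbf u=\mathbf u_{D+1}$, and assume $\|\mathbf u\|,|t|\le C$. A dot denotes $d/dt$. The iterates considered are locally Lipschitz in $t$, and statements about derivatives hold almost everywhere. All radii will be $O(q)$, so $P_{\mathcal K}$ is inactive. Define

$$\mathbf y_k=\mathbf x_k-\mathbf x_0^*=r_k\boldsymbol\theta_k,\quad\phi_k=\arctan r_k,\quad\zeta_k=\boldsymbol\theta_k^{\mathsf T}\mathbf y_{k+1},\quad\chi_k=\zeta_k/r_{k+1}.$$

Step $k$ has *sign* $w_k=\operatorname{sgn}\zeta_k$. It is *far* if $|\zeta_k|\ge b$, *near* if $b_*\le|\zeta_k|<b$, and a *hit* otherwise.

By (7), $\|\mathbf y^+-\zeta\boldsymbol\theta\|\le C\delta_rR$. This bound is $O(\delta)$ when $r$ is in a fixed neighborhood of $r_*$, and elsewhere $|\zeta|\asymp R$. Consequently, $1/|\chi|$ and $|N|/r^+$ are $1+O(q^{-\eta/2})$ at a far step, and at most $\Gamma$ at a near step.

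Equations (5) and (7) also give $\arctan(w_kr_{k+1})=\arctan N(r_k)+O(\delta)$. The inverse branches of $f$ contract the metric of Section 3.1. Hence a hit-free stretch $\phi_j,\dots,\phi_k$ with sign word $w$ is *shadowed*, to within $O(\delta)$, by an exact orbit starting in $I_w$.

At fixed $\mathbf x$, we have $\partial_tF_k=O((1+r)/q)$ and $\partial_t\mathbf g_k=O(1/q)$. Differentiating (2) and using (6) gives

$$\dot{\mathbf y}^+=N'\dot r\,\boldsymbol\theta+N\dot{\boldsymbol\theta}+O(N'|\dot r|\mathcal E),\qquad\mathcal E:=\frac{\delta_r\|\dot{\mathbf y}\|+1/q}{|\dot r|}.\tag{11}$$

Both $|\dot{\boldsymbol\theta}^{\mathsf T}\mathbf y^+|$ and $|N\dot{\boldsymbol\theta}^{\mathsf T}\boldsymbol\theta^+|$ are at most $C\delta_rR\|\dot{\boldsymbol\theta}\|\le CN'|\dot r|\mathcal E$. For small $\mathcal E$ we therefore have

$$\dot\zeta=N'\dot r(1+O(\mathcal E)),\quad\dot r^+=N'\dot r(\chi+O(\mathcal E)),\quad r^+\|\dot{\boldsymbol\theta}^+\|\le|N|\|\dot{\boldsymbol\theta}\|+2N'|\dot r|.\tag{12}$$

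Let $p\in\{0,1\}$. Suppose that at some time $k_0>D$, throughout $J$, the derivative $\dot r$ has one sign and

$$b/2\le r\le Cq,\qquad\|\dot{\mathbf y}\|\le q^\eta|\dot r|,\qquad|\dot r|\ge(1+r)\,n^4\Gamma^{2p}/q.\tag{13}$$

Prescribe the signs and types of steps $k_0,\dots,k-1$, with no hit and at most $p$ near steps. Call the corresponding set of $t$ a *cell*. We prove by induction that $\mathcal E_k\le n^{-2}\Gamma^{-p}$ on each cell. For $k=k_0$, this follows from (13).

If the bound holds before time $k$, then (12) gives

$$|\dot\phi_{j+1}|=|\chi_jf'(\phi_j)\dot\phi_j|\,(1+O(n^{-2})).$$

Shadowing and Lemma 1(i) show that, for $k_0\le j\le k$ and $w=w_j\cdots w_{k-1}$,

$$c\,\Gamma^{-p}|\dot\phi_j|/|I_w|\le|\dot\phi_k|\le C|\dot\phi_j|/|I_w|.\tag{14}$$

Put $\alpha_j=|\dot r_j|/r_j\ge|\dot\phi_j|$. On $[1/R_0,R_0]$ we have $\alpha_j\asymp|\dot\phi_j|$. An excursion outside this interval consists of at most one small radius followed by geometrically decreasing large radii. During it, $\alpha_j$ changes by only a bounded factor, because $rN'/|N|=1+O(\min\{r,1/r\})$. Applying (14) from the first return to the interval, if there is one, we obtain

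$$\alpha_j\le C\Gamma^p\alpha_k,\qquad|\dot r_k|\ge c\,\Gamma^{-p}|\dot r_{k_0}|/(1+r_{k_0}).$$

The last inequality in (12) now gives

$$\|\dot{\boldsymbol\theta}_k\|\le C\Gamma^2\sum_{j=k_0}^k\alpha_j\le Cn\Gamma^3\alpha_k.$$

Hence $\mathcal E_k\le Cnq^{-1/2+12\eta}+Cn^{-4}\Gamma^{-p}$, which closes the induction.

By (12), $\dot r_k$ and $\dot\zeta_k$ have constant sign on each cell. Prescribing the next step restricts the monotone function $\zeta_k$ to an interval. We have proved the following.

**Lemma 2** *Under (13), each cell up to time $n$ is an interval on which $\phi_k$ is monotone and (14) holds. For $k<n$, the function $\zeta_k$ is also monotone there, and $|\dot\zeta_k|\asymp|\dot\phi_k|$ wherever $|\zeta_k|<2b$.*

### 3.4. Close Times Are Rare

A close approach to the minimizer amplifies fresh noise. We show that this prevents such approaches from perpetuating themselves.

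Let $A_i=\{|N^D(\|\mathbf x_i\|)|\le b/4\}$, and assume $A_0$. The first $D$ radii then lie in a compact subset of $(0,\infty)$, and $\|\mathbf x_D\|\le b/2$. Put $\mathbf G(t)=\mathbf g_{D+1}(\mathbf x_D)=O(b)$. Let $\widehat{\mathbf G}$ be the same vector computed from $\mathbf x_0$ with the window frozen at $\mathcal J_0$. It is $\mathcal F_0$-measurable, and $\mathbf G=\widehat{\mathbf G}+O(\ell^2/q)$.

Since $\mathbf u$ is independent of $\mathcal F_0$, with probability at least $c$ we have $1\le\|\mathbf u\|\le2$ and $\mathbf u^{\mathsf T}\widehat{\mathbf G}\ge\|\widehat{\mathbf G}\|/2$. For $t\ge\rho+1$ we have $\dot{\mathbf G}=\mathbf u/q$. Thus, on one of the intervals $J=[\rho+1,\rho+2]$ and $J=[\rho+4,\rho+5]$,

$$|\mathbf u^{\mathsf T}\mathbf G|\ge1/q,\qquad\text{and hence}\qquad\|\mathbf G\|\le C\ell^2|\mathbf u^{\mathsf T}\mathbf G|.$$

Here $F_{D+1}\asymp1$ and $\dot F_{D+1}=O(1/q)$. At time $k_0=D+1$, formula (2) gives $r\asymp1/\|\mathbf G\|$, so $c/b\le r\le Cq$. It also gives $\|\dot{\mathbf y}\|\le Cr^2/q$ and

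$$\dot r=-\lambda F_{D+1}\frac{\mathbf u^{\mathsf T}\mathbf G}{q\|\mathbf G\|^3}+O(br^2/q).$$

Therefore $|\dot\phi|\ge c/(\ell^2q)$, and (13) holds with $p=1$, and so also with $p=0$.

Consider the words of a given length that carry an exact orbit from within $Cb$ of an endpoint of $[0,\pi/2]$ to within $Cb$ of $\arctan r_*$. By Lemma 1(i), the starting point is at distance at least $c|I_w|$ from both ends of $I_w$. Hence $|I_w|\le Cb$. All these intervals lie within $Cb$ of an endpoint, so their lengths sum to at most $Cb$.

By shadowing and Lemma 2, the set of $t$ whose first non-far step is a hit has measure at most

$$Cn\cdot\ell^2q\cdot b\cdot b_*=Cn\ell^2q^{-\eta}\to0.$$

Next consider those $t$ with a near step followed later by another non-far step. Split the word at the near step and use $|I_{w'sw''}|\le C|I_{w'}||I_{w''}|$. The measure of this set is at most

$$Cn^2\cdot\ell^2q\Gamma\cdot b^2\cdot b=Cn^2\ell^2q^{-1/2+6\eta}\to0.$$

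A far step ends with $\|\mathbf x\|>b/2$. So, given $A_0$, with probability at least $c$ time $D$ has $\|\mathbf x_D\|\le b/2$ and at most one time in $(D,n]$ shares this property. Among any $n-D$ consecutive times, at most two can play the role of time $D$ here. It follows that $\overline{\mathbb P}(A_i)\le C/n$.

Finally, suppose $\|\mathbf x_i\|\le b/8$. If none of the last $D$ steps stalls, (8) implies $A_{i-D}$. If one of them stalls, the last one must stall too, since otherwise (8) would make $\mathbf x_i$ large. Thus

$$(1-p_\rho)\,\overline{\mathbb P}(\|\mathbf x_i\|\le b/8)\le C/n.$$

All the estimates so far remain valid with $2\eta$ in place of $\eta$, which enlarges the threshold beyond $4b$.

**Lemma 3** *$\overline{\mathbb P}(i\text{ is close})\le C/\ell^4$.*

### 3.5. Perturbation from a Ready Time

The sample $t$ stays in the window, so its successive effects could cancel. We now exclude this with probability bounded away from zero.

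Let time $0$ be ready. Put $m=\lceil\sqrt\ell\,\rceil$, $s_k=N^k(\|\mathbf x_0\|)$, and $\boldsymbol\theta=\mathbf x_0/\|\mathbf x_0\|$. Note that $C^m=q^{o(1)}$, whereas $\kappa^m$ exceeds every power of $\ell$. Until $|s_k|$ first falls below $b$, the accumulated error in $\arctan$ coordinates is at most $C^m\delta\ll b$. If this happens by time $m$, a close time occurs. Otherwise, (7) gives

$$\mathbf y_k=s_k\boldsymbol\theta+O(q^{-\eta/2}|s_k|),\qquad k\le m.\tag{15}$$

Given $\mathcal F_0$, the variables $a=\mathbf u^{\mathsf T}\boldsymbol\theta$ and $t$ are independent standard Gaussians. The direct effect of $t$ on the radial update is $\beta/q$, where

$$\beta(s)=-\lambda\left(\frac{2\psi(t+as)}{g(s)}-\frac{aF(s)\psi'(t+as)}{g(s)^2}\right).$$

Put $\Pi_k=\prod_{j=D}^{k-1}N'(s_j)$ and $\Lambda=\sum_{k=D}^{m-1}\beta(s_k)/\Pi_{k+1}$. Since $|s_D|\le R_0$, Lemma 1 gives $\Pi_k\ge c\kappa^k(1+s_k^2)$. Also $|\beta|\le C(|a|+|t|)N'$, so $|\Lambda|\le C(|a|+|t|)$.

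The identities $\mathbb E[a\psi(t+as)]=g(s)$ and $\mathbb E[a^2\psi'(t+as)]=g'(s)$ imply $\mathbb E[a\beta(s)]=N'(s)-1$. The sum therefore telescopes:

$$\mathbb E[a\Lambda]=\sum_{k=D}^{m-1}\Big(\frac1{\Pi_k}-\frac1{\Pi_{k+1}}\Big)=1-\frac1{\Pi_m}.$$

By Cauchy–Schwarz, $|\Lambda|\ge1/2$ with probability at least $c$. This remains true after restricting to $\|\mathbf u\|,|t|\le C$.

Remove the events $\big||t+as_k|-\rho\big|\le q^{-\eta/3}(1+|s_k|)$, whose total probability is $O(mq^{-\eta/3})$. For each $\mathbf u$, the remaining values of $t$ form $O(m)$ intervals, on each of which $\Lambda$ is affine and has one sign. Discard the intervals shorter than $1/\ell$, at cost $O(m/\ell)$.

On the retained intervals, (15) shows that $\psi'(t+\mathbf u^{\mathsf T}\mathbf x_k)=\psi'(t+as_k)$. By (5), (6) and (15), for $D\le k<m$,

$$\dot{\mathbf y}_{k+1}=\big(\nabla\mathbf T(s_k\boldsymbol\theta)+O(q^{-\eta/2}N'(s_k))\big)\dot{\mathbf y}_k+\mathbf b_k/q,\qquad\dot{\mathbf y}_D=\mathbf 0,$$

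where $\|\mathbf b_k\|\le CN'(s_k)$ and $\boldsymbol\theta^{\mathsf T}\mathbf b_k=\beta(s_k)+O(q^{-\eta/2}N'(s_k))$. In the variables $q\dot{\mathbf y}_k/(1+s_k^2)$, this recursion has bounded coefficients. Consequently,

$$\frac{q\|\dot{\mathbf y}_m\|}{1+s_m^2}\le C^m,\qquad q\dot\phi_m=\operatorname{sgn}(s_m)\frac{\Pi_m\Lambda}{1+s_m^2}+O(C^mq^{-\eta/2}).$$

Since $1/2\le|\Lambda|\le C$, we obtain the following.

**Lemma 4** *Let time $0$ be regular and ready, and let samples $1,\dots,n$ be bounded. Then either a close time occurs by time $m$, or there are $O(m)$ disjoint intervals $J$, determined by $\mathcal F_0$ and $\mathbf u$, that contain $t$ with probability at least $c$ given $\mathcal F_0$. Each has length at least $1/\ell$ and satisfies (13) with $k_0=m$ and $p=0$. On each, $|\dot\phi_m|\ge1/q$, and $|\dot\phi_m|$ varies by a bounded factor.*

### 3.6. Mean-Square Performance

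Take an interval $J$ from Lemma 4. Let $k\ge m$ be the first step that is not far for some $t\in J$. Until then, $J$ is a single cell by continuity. Inequality (14) shows that the image of $J$ grows exponentially, so $k\le C\ell$. It also shows that $|\dot\phi_k|$ varies by a bounded factor on $J$, so $|\dot\phi_k|\le C/|J|$.

The set $\{t\in J:|\zeta_k|<2b\}$ therefore has length at least $cb|J|$. On this set, time $k+1$ is close. Apply this at the first ready time in (10), which is a stopping time. For every $i$, we get

$$\mathbb P(\|\mathbf x_i\|>q)+\sum_{k=i}^{i+n}\mathbb P(k\text{ is close})\ge cb.$$

After a close time, the next step avoids a stall with probability at least $1-p_\rho$. By (8), it then ends at norm at least $c/b$. Hence

$$\sum_{k=i}^{i+n+1}\mathbb P(\|\mathbf x_k\|\ge c/b)\ge cb.$$

If $\|\mathbf x_k\|\ge c/b$, then (9) gives $\mathbf x_{k+D}=(1-\lambda)^D\mathbf x_k+o(\|\mathbf x_k\|)$. The regressor $\mathbf u_{k+D+1}$ is independent of $\mathbf x_k$, so $|e(k+D+1)|\ge c/b$ with probability at least $c$.

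Over any $2n$ consecutive times, the sums of $\mathbb E\|\mathbf x_k\|^2$ and of $\mathbb Ee^2(k)$ are thus at least $c/b$. Since $\eta$ can be arbitrarily small, we arrive at the first main result.

**Theorem 1** *(Growth of the error) Consider the model and algorithm of Section 2, with any $\rho\ge0$, any $0<\lambda<1$, and either choice of $\mathcal K$. For every $\epsilon>0$ there is $q_0$ such that, for all $q\ge q_0$ and every initial estimate,*

$$\liminf_{T\to\infty}\frac1T\sum_{i<T}\mathbb Ee^2(i)\ge\sigma_v^2\,q^{1/2-\epsilon}.$$

*The same bound holds with $e^2(i)$ replaced by $\sigma_u^2\|\mathbf h_i-\mathbf h^\circ\|^2$.*

### 3.7. The Limit Law

Fix a Lipschitz function $\Psi$ and $\epsilon>0$. Put $L=\ell^2$ and $n'=\ell^3$. Let $B_i$ be the event that the average of $\Psi(\arctan\|\mathbf x_k\|)$ over $i-L<k\le i$ differs from $\nu(\Psi)$ by more than $2\epsilon$.

Start from a ready time $0$, and take an interval from Lemma 4. By (14), a cell whose steps $m,\dots,n'-1$ are all far has length at most $Cq|I_w|$. Suppose that $B_j$ occurs for some $t$ in this cell and some $j\in[m+L,n']$. Sums of $\Psi$ along orbits from the same $I_w$ differ by $O(1)$. By shadowing, every point of $I_w$ then has a deviation greater than $\epsilon$ on the corresponding block.

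Lemma 1(ii) and (iii) bound the total length of such cells, over all the intervals, by $Cmqn'e^{-c\ell^2}\to0$. A step that is not far produces a close time. Together with (10), this shows that, given $\mathcal F_i$ and $\|\mathbf x_i\|\le q$, with probability at least $c$ one of the following occurs:

- some time in $[i,i+2n']$ is close;
- no $B_j$ occurs for $j\in[i+2L,i+n']$.

Among any $n'$ consecutive times, at most $2L$ can satisfy both $B_i$ and the second alternative. Lemma 3 therefore gives

$$c\,\overline{\mathbb P}(B_i,\ \|\mathbf x_i\|\le q)\le 2L/n'+Cn'/n+o(1)\longrightarrow0.\tag{16}$$

It remains to control $\{\|\mathbf x_i\|>q\}$. Put $W_i=\log^+(2\|\mathbf x_i\|/q)$. If time $i$ is regular and time $i-1$ is not close, then (8) and (9) give

$$W_i-W_{i-1}\le-c\,\mathbf 1\{\|\mathbf x_{i-1}\|>q\}.$$

For the remaining steps we use the bound

$$\mathbb E(W_i-W_{i-1})_+^2\le C\ell^2.\tag{17}$$

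This is immediate when $\mathcal K$ is the ball. It also holds when $\mathcal K=\mathbb R^M$ and $\rho=0$. In that case,

$$F_i=\mathbf g_i^{\mathsf T}\mathbf x_{i-1}+\frac1q\sum_j(\mathbf u_j^{\mathsf T}\mathbf x_{i-1}+v(j))v(j).$$

With $Z=q^{-1}\sum_j(\|\mathbf u_j\|+|v(j)|)^2$, step (2) then gives

$$\|\mathbf x_i\|\le\|\mathbf x_{i-1}\|+(1+\|\mathbf x_{i-1}\|)Z/\|\mathbf g_i\|.$$

Thus $W_i-W_{i-1}\le\log(1+2Z/\|\mathbf g_i\|)$. Moreover, $\|\mathbf g_i\|\ge\|\mathbf u_i\|\,|v(i)-t_0|/q$ for some $t_0$ independent of $v(i)$. These two bounds imply (17).

Summing the increments of $W_i\ge0$, and using Cauchy–Schwarz and Lemma 3, we find

$$\overline{\mathbb P}(\|\mathbf x_i\|>q)\le C\ell\cdot\ell^{-2}\longrightarrow0.$$

With (16), this gives $\overline{\mathbb P}(B_i)\to0$. Hence the time-averaged law of $\arctan\|\mathbf x_i\|$ tends weakly to $\nu$.

For $\rho=0$, the map is $N(r)=(1-\lambda)r-\lambda/r$. It sends the upper half-plane into itself and fixes $\sqrt{-1}$, so it preserves the standard Cauchy law [11]. By uniqueness, $\nu$ is then uniform on $[0,\pi/2]$. This proves the second main result.

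**Theorem 2** *(Limit law) Consider the model and algorithm of Section 2, with $0<\lambda<1$. Assume that $\rho=0$ or that $\mathcal K$ is the ball. Put $\Phi(s)=\nu([0,\arctan s])$. For every $s>0$,*

$$\lim_{q\to\infty}\ \limsup_{T\to\infty}\left|\frac1T\sum_{i<T}\mathbb P\big(\sigma_u\|\mathbf h_i-\mathbf h^\circ\|\le s\sigma_v\big)-\Phi(s)\right|=0.$$

*The law $\Phi$ depends only on $\lambda$ and $\rho/\sigma_v$, and $s(1-\Phi(s))$ has a finite positive limit as $s\to\infty$. If $\rho=0$, then for every $\lambda\in(0,1)$ and every $M$,*

$$\Phi(s)=\frac2\pi\arctan s.$$

**Remark 1** *For $\rho=0$, the proofs also cover the regularized equal weights $\omega_j\propto\|\mathbf u_j\|^2\varpi(\mathbf u_j)$, where $\varpi(\mathbf u)=(\|\mathbf u\|^2+\varepsilon)^{-1}$ and $\varepsilon>0$. The summands of $F_i$, and the quantities $\beta$ and $\dot{\mathbf G}$, acquire the bounded factor $\varpi$. The mean $F$ is still an isotropic quadratic, and $\mathbb E[a\beta]=N'-1$ still holds. The half-Cauchy law then has scale $(M\,\mathbb E\varpi/\mathbb E[\varpi\|\mathbf u\|^2])^{1/2}$.*

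## 4. NUMERICAL ILLUSTRATION

The following values are evaluations of Theorem 2 for $\rho=0$, not simulations. They give the limiting fraction of iterations at which $\sigma_u^2\|\mathbf h_i-\mathbf h^\circ\|^2/\sigma_v^2$ exceeds a given level.

| Level | 0 dB | 10 dB | 20 dB | 30 dB |
|---|---|---|---|---|
| Fraction | 50% | 19.5% | 6.3% | 2.0% |

At a signal-to-noise ratio of 30 dB, the long-window estimate is thus worse than the zero vector about once in fifty iterations, however small $\lambda$ is.

For comparison, take $q=1$, $\mathcal K=\mathbb R^M$, independent regressors, and $M\ge3$. Then (1) is the normalized LMS algorithm, and

$$\mathbb E\|\mathbf x_i\|^2=\Big(1-\frac{\lambda(2-\lambda)}M\Big)\mathbb E\|\mathbf x_{i-1}\|^2+\frac{\lambda^2}{M-2}.$$

For $M=16$ and $\lambda=0.1$, the steady-state mean is $-12.2$ dB. By Markov's inequality, the 30 dB level is then exceeded with probability below $10^{-4}$.

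## 5. CONCLUDING REMARKS

For white Gaussian data, energy-proportional weights, and $0<\lambda<1$, the time-averaged MSE of the extrapolated H-APSM grows without bound with the window length. Averaging brings the gradient near the solution close to zero while the loss stays positive, and the extrapolated step divides by the size of that gradient. Neither a smaller relaxation parameter nor a wider fixed hyperslab removes the effect.

The results are asymptotic in $q$ for fixed $M$, $\lambda$ and $\rho$. They give no practical value of $q_0$ and no matching upper bound on the MSE. Colored input, the range $\lambda\ge1$, and the unconstrained limit law for $\rho>0$ are not settled here.
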